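# Multi-Frequency Phase Synchronization with Dependent Channels: A Jump at the Spectral Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-frequency phase synchronization with uniformly random phases and signal-independent noise that is Gaussian in each channel but arbitrarily dependent across channels. Below the spectral threshold of a single channel, we construct a coupling of the channels under which no estimator correlates with the truth, even from $\exp(o(n^{1/4}))$ frequencies. Above the threshold, for any fixed number $K$ of frequencies exceeding an absolute constant, approximate message passing asymptotically attains under every coupling the Bayes-optimal accuracy of independent channels. The minimax squared correlation therefore jumps at the threshold from $0$ to $1-\Theta(K^{-3})$. The lower bound extends to any compact group, for finitely many channels that are each subcritical and uninformative alone.

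## 1. Introduction

*Phase synchronization* (Singer, 2011) is the problem of recovering a vector $z$ of $n$ unit complex numbers from noisy measurements of the products $z_i\bar z_j$. In its multi-frequency form, one observes

$$H^{(k)}=z^k(z^k)^*+\sigma\Delta^{(k)},\qquad k=1,\dots,K,\qquad \sigma=\sqrt n/\lambda, \tag{1}$$

where $z^k$ is the entrywise power and each $\Delta^{(k)}$ is a Wigner matrix. The leading eigenvector of one channel correlates with its signal exactly when $\lambda>1$.

Gao and Zhao (2019) proved that their algorithm PPE-SPC reaches correlation $1-O(K^{-2})$ when $\lambda\ge C\sqrt{\log n}$. A distinctive feature of their theorem is that it assumes nothing about the joint law of different channels. Their experiments, run on two particular joint laws, show recovery even for $\lambda<1$. It is natural to ask how far a guarantee that allows arbitrary dependence can be improved.

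In this paper we answer this question for Gaussian channels and a uniform signal independent of the noise. Let

$$\mathrm{Opt}_n(\lambda,K)=\sup_{\hat x}\ \inf_{\text{couplings}}\ \mathbb E\,\mathrm{Corr}(\hat x,z)^2,\qquad \mathrm{Corr}(\hat x,z)=\frac{|\hat x^*z|}{\|\hat x\|\,\|z\|}.$$

The supremum is over all estimators, efficient or not, and the infimum is over all joint laws of the noise matrices. For an absolute constant $K_0$ and every fixed $K\ge K_0$, we prove

$$\lim_{n\to\infty}\mathrm{Opt}_n(\lambda,K)=\begin{cases}0,&\lambda<1,\\[2pt] q_1^\star(\lambda,K)=1-\dfrac{3+o_K(1)}{2\lambda^2K^3},&\lambda>1.\end{cases} \tag{2}$$

Here $q^\star$ is the state evolution fixed point of approximate message passing (AMP). The first case holds for every $K$ with $\log K=o(n^{1/4})$.

Independent channels behave differently: at any fixed $\lambda>0$, the best correlation tends to one as $K$ grows (Remark 1). In that model the performance of AMP is believed to be a computational limit. By (2), it becomes the exact information-theoretic limit once the channels may be dependent.

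**Motivation.** Suppose that, off the diagonal, the noise had the form

$$\Delta^{(k)}=N+\frac{\lambda}{\sqrt n}\sum_{a=1}^m z_a^k(z_a^k)^*$$

for independent uniform *decoys* $z_1,\dots,z_m$. The data would then be symmetric in the signal and the decoys, and no estimator could pick out the signal.

The difficulty is that each $\Delta^{(k)}$ must be Gaussian. Taking $N$ Gaussian fails, because every subcritical spike shifts the spectral statistics by a constant amount and the shifts accumulate. By Cramér's decomposition theorem, no $N$ independent of the decoys makes the sum exactly Gaussian.

We show that the sum can nevertheless be nearly Gaussian. Let $L$ be the likelihood ratio of one spike, and draw $N$ from the Gaussian law reweighted by $L^{-m}$. Each decoy then cancels one factor of $L^{-1}$. The remaining error can be repaired in all channels on a single event of small probability.

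**Notations.** We write $\mathbb C_1^n$ for the phase vectors, $\mathbf 1$ for the all-ones vector, and $\iota=\sqrt{-1}$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. A standard complex Gaussian $\xi$ is circular with $\mathbb E|\xi|^2=1$. The parameter $\lambda$ is fixed as $n\to\infty$.

## 2. Related Work

**Independent channels.** Perry et al. (2018) introduced AMP for (1) and conjectured its optimality among efficient algorithms. Perry et al. (2016) gave detection bounds, and Yang, Wee and Fan (2024) proved the replica formula that we use above the threshold. For $\lambda<1$, Kireeva, Bandeira and Kunisky (2024) proved low-degree hardness of detection for fixed $K$. Li (2026) obtained hardness of estimation for $K=n^{o(1)}$, assuming the low-degree conjecture. Our lower bound is unconditional, but it concerns dependent channels and does not imply theirs.

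**Dependent channels and universality.** Chen and Kunisky (2025) showed that the leading eigenvectors of several spiked matrices behave as if the noises were independent. They assume that the tuples $(\Delta^{(k)}_{ij})_k$ are independent across edges and have uncorrelated coordinates. We need neither condition, because the random phases decouple the channels.

Our proof of this decoupling follows the diagrammatic approach to universality of Dudeja, Lu and Sen (2023), Wang, Zhong and Fan (2024), and Gorini et al. (2026). It rests on a bound of Mingo and Speicher (2012). We also use the conditioning method of Bolthausen (2014), and we treat spectral initialization by an auxiliary iteration as in Mondelli and Venkataramanan (2021).

**Decoys.** Hiding a solution in a typical-looking instance is known as quiet planting (Krzakala and Zdeborová, 2009). Closest in spirit to our result is Steinhardt (2017), who used decoy cliques to show that a semirandom adversary turns the conjectured computational barrier for planted clique into a statistical one. Our construction has the further constraint that every channel keeps its exact law. The fluctuations of $L$ in related spiked models are well understood (Aizenman, Lebowitz and Ruelle, 1987; El Alaoui, Krzakala and Jordan, 2020). We prove the facts about $L$ that we need.

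## 3. Algorithm

The estimator that attains (2) is the AMP of Perry et al. (2018), started from the leading eigenvectors that also begin PPE-SPC. Its analysis involves the scalar channel

$$y_k=\sqrt{\gamma_k}\,w^k+\xi_k,\qquad \gamma_k=\lambda^2q_k,\qquad k\le K, \tag{3}$$

where $w=e^{\iota\theta}$ is uniform and the $\xi_k$ are independent standard complex Gaussians. Define

$$\Phi_k(q)=\mathbb E\,\big|\mathbb E[w^k\mid y]\big|^2 .$$

The map $\Phi$ is continuous and nondecreasing in each coordinate. Linear estimation from $y_k$ gives

$$\Phi_k(q)\ge \frac{\lambda^2q_k}{1+\lambda^2q_k}. \tag{4}$$

For $\lambda>1$, set $q^0_k=1-\lambda^{-2}$ and $q^{t+1}=\Phi(q^t)$. By (4) we have $q^1\ge q^0$, so $q^t$ increases to a fixed point $q^\star$.

### 3.1 Stage One: Aligned Eigenvectors

Let $u_k$ be a leading eigenvector of $H^{(k)}$ with $\|u_k\|^2=n$, and let $s=u_1/|u_1|$ entrywise. For $k\ge2$, multiply $u_k$ by a unit scalar so that $(s^k)^*u_k\ge0$. Put $x_k^0=\sqrt{q_k^0}\,u_k$ and $h_k^0=\lambda x_k^0$.

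### 3.2 Stage Two: Message Passing

For $h\in\mathbb C^K$, let $F_k(h)$ be the mean of $w^k$ under the density on the unit circle proportional to $\exp(2\lambda\,\mathrm{Re}\sum_l\bar w^lh_l)$. Applying $F$ at each vertex, iterate

$$x_k^{t+1}=F_k(h^t),\qquad h_k^{t+1}=\frac\lambda nH^{(k)}x_k^{t+1}-\lambda(1-q_k^{t+1})\,x_k^t. \tag{5}$$

The output after $T$ steps is $x_1^T$. The algorithm uses $\lambda$ but no information about the coupling.

## 4. Analysis

All proofs are in Appendix A. We work under the following assumption.

**Assumption 1.** *The signal $z$ is uniform on $\mathbb C_1^n$ and independent of $(\Delta^{(1)},\dots,\Delta^{(K)})$. Each $\Delta^{(k)}$ is Hermitian, with zero diagonal and i.i.d. standard complex Gaussian entries above the diagonal. The joint law of these matrices, called the coupling, is arbitrary.*

Up to a constant rescaling of $\sigma$, this is a special case of Assumption 1 of Gao and Zhao (2019) on the complete graph.

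We begin with $\lambda<1$. Equip the zero-diagonal Hermitian matrices with the inner product $\mathrm{tr}(AB)$. The law $\mu$ of one noise matrix is then standard Gaussian. Observing channel $k$ amounts to observing $\Delta^{(k)}+S(z^k)$, where

$$S(v)=\frac{\lambda}{\sqrt n}(vv^*-I).$$

With $x$ uniform on $\mathbb C_1^n$, define

$$\ell_x(Y)=\exp\!\big(\mathrm{tr}(S(x)Y)-\tfrac12\|S(x)\|_F^2\big),\qquad L(Y)=\mathbb E_x\,\ell_x(Y).$$

Thus $L$ is the $\mu$-density of one spiked channel. Let $\langle\cdot\rangle_Y$ denote the average over independent samples $x,x',\dots$ from the posterior, whose density is $\ell_x(Y)/L(Y)$. Finally, put

$$t(v,x)=\frac{|v^*x|^2}n,\qquad \varphi(v,x)=e^{\mathrm{tr}(S(v)S(x))}=e^{\lambda^2(t(v,x)-1)},\qquad c=\frac{e^{-\lambda^2}}{1-\lambda^2}\ge1 .$$

Adding a spike changes the likelihood ratio according to

$$L(Y+S(v))=L(Y)\,\langle\varphi(v,x)\rangle_Y. \tag{6}$$

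Our first lemma says that the multiplier in (6) is nearly deterministic.

**Lemma 1.** *Let $\lambda<1$, let $\Delta\sim\mu$, and let $v$ be uniform and independent of $\Delta$. Then $\log L(\Delta)$ is tight, and $L(\Delta+S(v))/L(\Delta)\to c$ in probability. Every subsequential weak limit $\Lambda$ of $L(\Delta)$ satisfies $\mathbb E\Lambda^{-m}=c^{m(m+1)/2}$ for all integers $m\ge1$.*

To handle many channels we need a tail bound that can be iterated. Call $Y$ *$b$-spread* if

$$\langle\mathbb 1\{t(x,x')>\sqrt n\}\rangle_Y\le e^{-b\sqrt n}.$$

In the next two lemmas, $p=p_n$ is any integer sequence with $p\to\infty$ and $p=o(n^{1/4})$.

**Lemma 2.** *Let $\lambda<1$ and $b,\varepsilon>0$. There are $a,b'>0$ such that the following holds for large $n$ and every $b$-spread $Y$. With probability at least $1-e^{-ap}$ over uniform $v$, the matrix $Y+S(v)$ is $b'$-spread and $L(Y+S(v))\le(1+\varepsilon)c\,L(Y)$.*

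Together these lemmas decompose Gaussian noise into many spikes and an independent remainder, up to a small error.

**Lemma 3.** *Fix $\lambda<1$, $m\ge1$ and $\varepsilon>0$, and let $v_1,\dots,v_m$ be independent and uniform. For some $a>0$ and all large $n$, there are a random matrix $N$ independent of the $v_j$ and an event $E=E(N,v_1,\dots,v_m)$ such that $\mathbb P(E)\ge1-me^{-ap}$ and, as measures,*

$$\mathbb P\Big(E,\ N+\sum_{j=1}^mS(v_j)\in\cdot\,\Big)\le(1+\varepsilon)\,\mu .$$

The one-sided form of this bound lets us repair all channels at once, which gives the lower bound.

**Theorem 1.** *Fix $\lambda<1$ and suppose that $\log K=o(n^{1/4})$. There is a sequence of couplings satisfying Assumption 1 under which*

$$\sup_{\hat x}\ \mathbb E\,\mathrm{Corr}(\hat x,z)^2\to0.$$

*The supremum includes estimators that know the coupling.*

Hence, for this range of $K$, no recovery guarantee under the hypotheses of Gao and Zhao can extend below the spectral threshold. Our coupling links different edges in different channels, as those hypotheses permit. The theorem makes no claim about a particular model such as random corruption.

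We now turn to $\lambda>1$, with $K$ fixed. Let $D=\mathrm{diag}(z)$, and set

$$W_k=\Delta^{(k)}/\sqrt n,\qquad V_k=D^{-k}W_kD^k,\qquad A_k=\tfrac\lambda n\mathbf 1\mathbf 1^*+V_k=\tfrac\lambda nD^{-k}H^{(k)}D^k.$$

For a finite directed tree $\mathcal T$ whose edges $e=(u\to v)$ carry frequencies $k_e\le K$, define

$$X_{\mathcal T}=\frac1n\sum_{j:\,V(\mathcal T)\to[n]}\ \prod_{e=(u\to v)}(V_{k_e})_{j_uj_v}.$$

**Lemma 4.** *Along any sequence of couplings, $X_{\mathcal T}$ converges in probability to a constant that depends only on $\mathcal T$. The limit is the same when the $V_k$ are independent GUE matrices with entry variance $1/n$.*

This determines the behavior of iterative algorithms. Let $f^0\in\mathbb C^K$ have nonzero coordinates. Let $f^1,f^2,\dots:\mathbb C^K\to\mathbb C^K$ be Lipschitz maps with nonconstant coordinates. Define Gaussian vectors $U^t$ recursively, writing $f^t$ for $f^t(U^t)$:

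$$U^{t+1}=\lambda\,\mathbb Ef^t+\xi^{t+1},\qquad \mathbb E\,\xi_k^{s+1}\overline{\xi_k^{t+1}}=\mathbb E\,f_k^s\overline{f_k^t}.$$

Here the $\xi_k^t$ are centered, jointly circular, and independent across $k$. Put $b_k^0=0$ and $b_k^t=\mathbb E[f_k^t\overline{\xi_k^t}]/\mathbb E|\xi_k^t|^2$.

**Lemma 5.** *Consider the iteration $h_k^{t+1}=A_kf_k^t(h^t)-b_k^tf_k^{t-1}(h^{t-1})$, started from $h^1_k=f_k^0A_k\mathbf 1$. Along any sequence of couplings, the empirical law over the vertices of $(h^1,\dots,h^t)$ converges in probability, in Wasserstein-2 distance, to the law of $(U^1,\dots,U^t)$.*

It remains to rule out a better fixed point than the one AMP reaches.

**Lemma 6.** *There is an absolute constant $K_0$ such that, for $K\ge K_0$ and $\lambda>1$, the only fixed point of $\Phi$ with all coordinates positive is $q^\star$. As $K\to\infty$, uniformly in $\lambda>1$,*

$$1-q_1^\star=\frac{3+o(1)}{2\lambda^2K^3}.$$

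**Theorem 2.** *Fix $\lambda>1$ and $K$, and let Assumption 1 hold.*

*(a) For each fixed $T$ and every sequence of couplings, the output of (5) satisfies $\mathrm{Corr}(x_1^T,z)^2\to q_1^T$ in probability.*

*(b) If $K\ge K_0$, then $\mathrm{Opt}_n(\lambda,K)\to q_1^\star$. This is also the limit of the Bayes-optimal squared correlation for independent channels.*

Theorems 1 and 2 and Lemma 6 prove (2). Under Assumption 1, the best possible threshold is thus $\lambda=1$ and the best possible error is of order $\lambda^{-2}K^{-3}$. Theorem 2 does not contain the theorem of Gao and Zhao, which holds for every fixed signal and for sub-Gaussian noise.

## 5. Extension to General Synchronization

The lower bound does not depend on the structure of the circle. Let $\mathcal G$ be a compact group, and let $\rho_1,\dots,\rho_K$ be continuous real orthogonal representations with no nonzero invariant vector. For Haar-distributed $g\in\mathcal G^n$, channel $k$ consists of the matrices

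$$Y^{(k)}_{ij}=\frac{\beta_k}{\sqrt n}\,\rho_k(g_ig_j^{-1})+\Delta_{ij}^{(k)},\qquad i<j.$$

The noise is independent of $g$ and has i.i.d. $\mathcal N(0,1)$ entries within each channel. Let $s_k$ be the largest eigenvalue of the covariance of $\rho_k(g_1)$, viewed as a random vector. We call the channel *subcritical* if $\beta_k^2s_k<1$. For the circle this is the condition $\lambda<1$.

**Theorem 3.** *Fix $\mathcal G$, $K$, the $\rho_k$ and the $\beta_k$. Suppose that each channel is subcritical and uninformative alone, in the sense that*

$$\mathbb E\big\|\mathbb E[\rho_k(g_1g_2^{-1})\mid Y^{(k)}]\big\|_F^2\to0 .$$

*Then there is a sequence of couplings under which, for every continuous orthogonal representation $\rho$ with no nonzero invariant vector,*

$$\mathbb E\big\|\mathbb E[\rho(g_1g_2^{-1})\mid Y^{(1)},\dots,Y^{(K)}]\big\|_F^2\to0 .$$

The theorem does not require the likelihood ratio to have a bounded second moment.

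## 6. Conclusion

For a uniform signal and a large fixed number of arbitrarily coupled Gaussian channels, the minimax accuracy equals the AMP prediction at every $\lambda\ne1$. Extra frequencies greatly improve the accuracy above the spectral threshold, but they cannot lower the threshold without an assumption on the joint law of the noise.

We leave open the critical point $\lambda=1$, the exact value above the threshold for $2\le K<K_0$, and the largest $K$ for which Theorem 1 holds.

## A. Technical Proofs

### A.1 Proof of Lemma 1

For $x_1,\dots,x_p\in\mathbb C_1^n$, let $X=[x_1,\dots,x_p]/\sqrt n$ and $\Gamma=X^*X$. A uniform phase vector $v$ satisfies $\mathbb E_ve^{2\mathrm{Re}\,v^*u}\le e^{\|u\|^2}$ for all $u\in\mathbb C^n$. Hence, for $0\le a<1/\|\Gamma\|$ and a standard Gaussian $\xi\in\mathbb C^p$,

$$\mathbb E_v\,e^{a\sum_rt(v,x_r)}=\mathbb E_\xi\mathbb E_v\,e^{2\sqrt a\,\mathrm{Re}\,v^*X\xi}\le\mathbb E_\xi\, e^{a\xi^*\Gamma\xi}=\det(I-a\Gamma)^{-1}. \tag{7}$$

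Take $p=1$ and $a=(1+\lambda^2)/2$. With $\kappa=(1-\lambda^2)/2$, this gives

$$\mathbb E_v\big[\varphi(v,x)\mathbb 1\{t(v,x)>u\}\big]\le Ce^{-\kappa u}. \tag{8}$$

In particular, $\varphi$ is uniformly integrable. For independent uniform $v,x,x'$, the central limit theorem shows that $t(v,x)$, $t(v,x')$ and $t(x,x')$ converge to independent standard exponentials. Thus $\mathbb E\varphi\to c$.

Let $f=\min(\varphi,M)-\mathbb E\min(\varphi,M)$. Since $\mathbb E_\Delta[\ell_x\ell_{x'}]=\varphi(x,x')$, asymptotic independence and uniform integrability give

$$\mathbb E_{v,\Delta}\big(\mathbb E_x[f(v,x)\ell_x(\Delta)]\big)^2=\mathbb E\big[f(v,x)f(v,x')\varphi(x,x')\big]\to0 .$$

Replacing $f$ by $\varphi-\mathbb E\varphi$ changes the inner average by at most $2\mathbb E(\varphi-M)_+$ in $L^1$. Letting $M\to\infty$ and using (6), we obtain

$$\mathbb E\,|L(\Delta+S(v))-cL(\Delta)|\to0 .$$

Also $\mathbb EL(\Delta)=1$, and $\mathbb P(L(\Delta+S(v))\le\varepsilon)=\mathbb E_\mu[L\mathbb 1\{L\le\varepsilon\}]\le\varepsilon$. Tightness of $\log L(\Delta)$ and convergence of the ratio follow.

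For continuous $f$ with compact support in $(0,\infty)$, we have $\mathbb E_\mu[Lf(L)]=\mathbb Ef(L(\Delta+S(v)))$. In the limit this reads $\mathbb E[\Lambda f(\Lambda)]=\mathbb Ef(c\Lambda)$, and the identity extends to all nonnegative Borel $f$. Taking $f(x)=x^{-j}$ gives $\mathbb E\Lambda^{-j}=c^j\,\mathbb E\Lambda^{1-j}$. Induction on $j$ finishes the proof. ∎

### A.2 Proof of Lemma 2

Let $R_u=\langle\varphi(v,x)\mathbb 1\{t(v,x)>u\}\rangle_Y$. By (8) and Markov's inequality, $R_u\le e^{-\kappa u/2}$ except with probability $Ce^{-\kappa u/2}$.

The posterior at $Y+S(v)$ has density $\varphi/\langle\varphi\rangle_Y$ relative to the posterior at $Y$, and $\langle\varphi\rangle_Y\ge e^{-\lambda^2}$. This density is at most $e^u$ on $\{t(v,x)\le u\}$. The complement of that set has new posterior mass at most $eR_u$. Therefore

$$\langle\mathbb 1\{t(x,x')>\sqrt n\}\rangle_{Y+S(v)}\le e^{2u-b\sqrt n}+2eR_u .$$

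Choosing $u=b\sqrt n/4$ proves the first assertion.

For the second, write $\langle\varphi\rangle_Y=B+R_p$, where $B=\langle\varphi(v,x)\mathbb 1\{t(v,x)\le p\}\rangle_Y$. Expand $B^p$ using posterior samples $x_1,\dots,x_p$.

If $t(x_r,x_s)\le\sqrt n$ for all $r\ne s$, then $\|\Gamma\|\le1+pn^{-1/4}=1+o(1)$. In that case (7) gives $\mathbb E_v\prod_r\varphi(v,x_r)\le(c+o(1))^p$. The other tuples have posterior mass at most $p^2e^{-b\sqrt n}$, and on them the truncated product is at most $e^{p^2}$. Since $p^2=o(\sqrt n)$,

$$\mathbb E_vB^p\le(c+o(1))^p+o(1).$$

By Markov's inequality, $B\le(1+\varepsilon/2)c$ except with probability $e^{-\Omega(p)}$. The bound on $R_p$ completes the proof. ∎

### A.3 Proof of Lemma 3

Let $\mathcal A$ be the set of $(\kappa/2)$-spread matrices. By (8),

$$\mathbb E_\mu\big[L^2\langle\mathbb 1\{t(x,x')>\sqrt n\}\rangle\big]=\mathbb E\big[\varphi\,\mathbb 1\{t>\sqrt n\}\big]\le Ce^{-\kappa\sqrt n}.$$

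Since $\log L$ is tight, $\mu(\mathcal A)\to1$.

Draw $N$ from the $\mu$-density $Z^{-1}L^{-m}\mathbb 1_{\mathcal A}$. The normalizer $Z$ is finite because Jensen's inequality gives $L\ge e^{-\lambda^2n/2}$. By Lemma 1 and Fatou's lemma,

$$\liminf_n Z\ge c^{m(m+1)/2}. \tag{9}$$

Add the $m$ spikes to $N$ one at a time. Let $E$ be the event that each addition multiplies $L$ by at most $c'=(1+\varepsilon')c$. Applying Lemma 2 at each of the $m$ steps gives $\mathbb P(E)\ge1-me^{-ap}$.

Suppose that a measure has $\mu$-density at most $BL^{-j}$ with $j\ge1$. Add an independent spike, and discard the outcomes in which $L$ grows by a factor larger than $c'$. By the Gaussian shift formula, the resulting $\mu$-density at $Y$ is at most

$$B\,\mathbb E_v\Big[\ell_v(Y)\,L(Y-S(v))^{-j}\,\mathbb 1\{L(Y-S(v))\ge L(Y)/c'\}\Big]\le B\,(c')^jL(Y)^{1-j}.$$

Apply this for $j=m,m-1,\dots,1$. The law of the full sum, restricted to $E$, has density at most $Z^{-1}(c')^{m(m+1)/2}$. By (9), this is at most $1+\varepsilon$ for small $\varepsilon'$ and large $n$. ∎

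### A.4 Proof of Theorem 1

Fix $m$ and $\varepsilon$, and choose $p\to\infty$ with $\log K=o(p)$ and $p=o(n^{1/4})$. Draw $N$ as in Lemma 3 and uniform decoys $z_1,\dots,z_m$, all independent of each other and of $z$. Set

$$X_k=N+\sum_{a=1}^mS(z_a^k).$$

For each $k$, the vectors $z_1^k,\dots,z_m^k$ are independent and uniform, so Lemma 3 applies to $X_k$.

Let $E_*$ be the event that $E(N,z_1^k,\dots,z_m^k)$ holds for every $k\le K$ and that an independent coin with success probability $1/(1+\varepsilon)$ succeeds. Then

$$\mathbb P(E_*^c)\le\varepsilon+Kme^{-ap}=\varepsilon+o(1),\qquad \mu_k:=\mathbb P(E_*,X_k\in\cdot)\le\mu .$$

On $E_*$, put $\Delta^{(k)}=X_k$ for all $k$. Off $E_*$, draw each $\Delta^{(k)}$ from the probability measure $(\mu-\mu_k)/\mathbb P(E_*^c)$. Every $\Delta^{(k)}$ now has law exactly $\mu$. The construction never uses $z$, so Assumption 1 holds.

Write $z_0=z$. On $E_*$, the data coincide with the ideal data

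$$\Big(N+\sum_{a=0}^mS(z_a^k)\Big)_{k\le K},$$

which are symmetric in the i.i.d. vectors $z_0,\dots,z_m$. Let $\Gamma=(z_a^*z_b/n)_{a,b}$. Any estimator applied to the ideal data satisfies

$$\mathbb E\,\mathrm{Corr}(\hat x,z)^2=\frac1{m+1}\,\mathbb E\sum_{a=0}^m\mathrm{Corr}(\hat x,z_a)^2\le\frac{\mathbb E\|\Gamma\|}{m+1}=\frac{1+o(1)}{m+1}.$$

On the actual data, the expectation is larger by at most $\varepsilon+o(1)$. These bounds are uniform over estimators. Letting $m\to\infty$ and $\varepsilon\to0$ slowly enough with $n$ proves the theorem. ∎

### A.5 Proof of Lemma 4

Let $\tau_r$ be the $r$th moment of the semicircle law. For each $k$ and $r$, in probability,

$$\|W_k\|\to2,\qquad \max_{i,j}\big|(W_k^r)_{ij}-\tau_r\delta_{ij}\big|\to0. \tag{10}$$

For the GUE, the second statement follows from the semicircle law, unitary invariance and concentration on the sphere. Deleting the diagonal changes the matrix by $o(1)$ in norm, so it holds here too. These properties involve only the marginals. We may therefore condition on the noise and assume that the $W_k$ are deterministic and satisfy (10).

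**A bound on graph sums.** Let $G$ be a connected bridgeless directed multigraph, with loops allowed and a matrix $B_e$ on each edge. For every vertex $s$ and index $i$,

$$\Big|\sum_{j:\,j_s=i}\ \prod_{e=(u\to v)}(B_e)_{j_uj_v}\Big|\le\prod_e\|B_e\|. \tag{11}$$

This is the bound of Mingo and Speicher (2012) with one index fixed, and we recall their argument. Split $s$ into a source and a sink joined by an identity edge. Add the ears of an ear decomposition, orienting each along a topological order. For a closed ear, first split its base vertex by an identity edge. The result is acyclic, with one source and one sink. The sum in (11) is then an entry of a composition of tensor products of the $B_e$, their transposes, and the contractions $\sum_je_j^{\otimes a}(e_j^{\otimes b})^*$ with $a,b\ge1$.

**Balanced graphs.** Suppose that each edge $e$ of $G$ carries a positive power of $W_{k_e}$. Let $\mathrm{val}(G)$ be the graph sum over all labelings. Call $G$ *balanced* if, at every vertex, the incoming and outgoing frequencies have equal sums. The net frequency across any cut is then zero, so a connected balanced graph has no bridge.

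We claim that for connected balanced $G$, the quantity $\mathrm{val}(G)/n$ has a limit depending only on $G$. We induct on the number of edges, the case of no edges being trivial. Consider the last ear of an ear decomposition.

- If this ear has an interior vertex, that vertex has degree two. By balance, it has one incoming and one outgoing edge with the same frequency. Summing over its index multiplies two powers of the same $W_k$, leaving a balanced graph with fewer edges.
- Otherwise the ear is one edge $e=(u\to v)$, and $G-e$ is connected and bridgeless. Write its matrix as $\tau_rI+R$, where $\max|R_{ij}|\to0$. After fixing $j_u=i$, the factor $R_{ij_v}$ acts as a diagonal loop at $v$ of norm $o(1)$. By (11), $R$ contributes $o(n)$ in total. The term $\tau_rI$ contracts $e$, or deletes it if it is a loop. This again leaves a balanced graph with fewer edges.

**Averaging over the signal.** We have $(V_k)_{ij}=\bar z_i^k(W_k)_{ij}z_j^k$. A labeling $j$ induces a partition $\pi(j)$ of the vertices of $\mathcal T$ according to equal labels. Its phase factor has mean one if the quotient $\mathcal T/\pi(j)$ is balanced, and mean zero otherwise.

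By Möbius inversion, this indicator equals $\sum_{\pi\le\pi(j)}a_\pi$, where the sum runs over refinements of $\pi(j)$. Coarsening preserves balance, so $a_\pi=0$ unless $\mathcal T/\pi$ is balanced. Hence

$$\mathbb E_zX_{\mathcal T}=\sum_\pi a_\pi\,\frac{\mathrm{val}(\mathcal T/\pi)}n$$

has a limit depending only on $\mathcal T$.

Apply the same expansion to $\mathbb E_z|X_{\mathcal T}|^2$, using the disjoint union of $\mathcal T$ and its reversal. For partitions that keep the two trees apart, the coefficients factor, and these terms sum to $|\mathbb E_zX_{\mathcal T}|^2$. Every other contributing partition gives a connected balanced graph. Its value is $O(n)$ and it is divided by $n^2$. The variance therefore tends to zero.

Finally, independent GUE matrices also satisfy (10), and conjugation by $D^k$ preserves their joint law. ∎

### A.6 Proof of Lemma 5

**Polynomial maps.** First let the $f^t$ be polynomials in the coordinates and their conjugates. Replace the empirical mean in $A_kf_k^t$ by its predicted value, so that

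$$h_k^{t+1}=\lambda(\mathbb Ef_k^t)\mathbf 1+g_k^{t+1},\qquad g_k^{t+1}=V_kf_k^t-b_k^tf_k^{t-1}.$$

Every empirical moment of the iterates is a finite linear combination of tree averages $X_{\mathcal T}$, because conjugation only reverses edges. By Lemma 4, it suffices to prove convergence of these moments for independent GUE matrices.

We induct on $t$ and drop the index $k$. Let $R=[f^0,\dots,f^{t-1}]$. Write $f^t=R\alpha+f^\perp$, with $f^\perp$ orthogonal to the columns of $R$.

The limiting Gram matrices are nonsingular. Indeed, if this holds up to time $t-1$ in all channels, then $(U^1,\dots,U^t)$ has full support. A nonzero constant and nonconstant functions of its separate blocks are then linearly independent.

Conditionally on the past of all channels,

$$Vf^t\overset d=VR\alpha+R(R^*R)^{-1}(VR)^*f^\perp+\Pi V'f^\perp .$$

Here $\Pi$ projects off the columns of $R$, and the matrices $V'$ are fresh GUE matrices, independent across channels. The entries of $(VR)^*f^\perp$ are $(g^{r+1})^*f^\perp$ for $r<t$. The induction hypothesis and Gaussian regression give

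$$n^{-1}(g^{r+1})^*f^s=b^s\,n^{-1}(f^r)^*f^{s-1}+o_P(1),\qquad s\le t.$$

So the middle term equals $b^tf^{t-1}-\sum_{s<t}\alpha_sb^sf^{s-1}+R\cdot o_P(1)$. Since $Vf^s=g^{s+1}+b^sf^{s-1}$, we obtain

$$g^{t+1}\overset d=\sum_{s<t}\alpha_sg^{s+1}+\frac{\|f^\perp\|}{\sqrt n}\,\zeta+[R,f^t]\cdot o_P(1),$$

where $\zeta$ is a fresh standard Gaussian vector. The error combines vectors with bounded empirical moments using vanishing coefficients. The law of large numbers therefore gives the stated Gaussian moments at time $t+1$.

**Lipschitz maps.** We approximate one step at a time. Suppose that polynomial iterates $\hat h^1,\dots,\hat h^t$ and their nonlinear outputs approximate the original ones in normalized Euclidean norm. Suppose also that their Gaussian parameters are close to the original ones.

Choose a polynomial $P^t$ with nonconstant coordinates that is within $\delta$ of $f^t$ in $L^2$ of the limiting Gaussian law of $\hat h^t$. Convergence of all moments gives

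$$n^{-1/2}\|P^t(\hat h^t)-f^t(h^t)\|\le\delta+\mathrm{Lip}(f^t)\,n^{-1/2}\|\hat h^t-h^t\|+o_P(1).$$

The next means, covariances and coefficients $b_k^t$ are Gaussian $L^2$ inner products, so they are close as well. Since $\|A_k\|$ is bounded in probability, the approximation passes to time $t+1$. For a fixed number of steps, all errors can be made arbitrarily small. ∎

### A.7 Proof of Lemma 6

**Positive fixed points lie in $[1/2,1]^K$.** Let $K\ge72$, let $q$ be a positive fixed point, and let $a=q_k$ be its smallest coordinate. By adding noise, reduce every $\gamma_l$ in (3) to $a$.

There are four disjoint pairs of frequencies, avoiding $k$, whose sum or difference is $k$. For $k\ge9$ take $\{l,k-l\}$, and for $k\le8$ take $\{2lk,(2l+1)k\}$, with $l=1,\dots,4$.

For each pair, multiply the two observations, conjugating one in the case of a difference. The product has the form $w^k(a+\eta)$, where $\eta$ is centered with variance $1+2a$. These four noises, the noise $\bar w^k\xi_k$, and $w$ are independent. The best linear estimator based on $y_k$ and the four products gives

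$$a=\Phi_k(q)\ge\frac s{1+s},\qquad s=a+\frac{4a^2}{1+2a}.$$

Since $a>0$, this rearranges to $1+2a\ge4(1-a)$. Hence $a\ge1/2$.

**A preliminary estimator.** Suppose that every $\gamma_k$ lies in $[a\lambda^2,\lambda^2]$ for a fixed $a>0$. The curve $m(\theta)=(\sqrt{\gamma_k}e^{\iota k\theta})_k$ has speed at most $\lambda K^{3/2}$. Moreover, for $|\phi|\le\pi$,

$$\|m(\theta+\phi)-m(\theta)\|^2\ge2a\lambda^2\sum_{k\le K}(1-\cos k\phi)\ge c_a\lambda^2K\min(K^2\phi^2,1).$$

The last inequality is termwise for $|\phi|\le\pi/K$. For larger $|\phi|$, it follows from the Dirichlet kernel bound $\sum_k\cos k\phi\le\pi/(2|\phi|)$.

Let $\hat\theta$ minimize $\|y-m(\cdot)\|$ over $M=\lceil2\pi\lambda K^{3/2}\rceil$ equally spaced angles. Some grid point lies within distance $1$ of $m(\theta)$. A grid point at distance $d$ beats it with probability at most $e^{-(d-1)_+^2/4}$. For the angular error $\delta=\theta-\hat\theta\in[-\pi,\pi]$, a union bound gives

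$$\mathbb E\delta^4\le\frac C{M^4}\sum_{j=0}^M(j+1)^4e^{-c'_a\min(j^2,\lambda^2K)}\le\frac{C_a}{\lambda^4K^6}. \tag{12}$$

The last step uses $M\le C(\lambda^2K)^{3/2}$.

**Uniqueness.** View complex numbers as vectors in $\mathbb R^2$. The standard derivative identity for Gaussian channels reads

$$\frac{\partial\Phi_k}{\partial q_l}=2\lambda^2\,\mathbb E\|\mathrm{Cov}(w^k,w^l\mid y)\|_F^2\le2\lambda^2\,\mathbb E\big[\mathrm{Var}(w^k\mid y)\,\mathrm{Var}(w^l\mid y)\big].$$

Each conditional variance is at most $K^2\,\mathbb E[\delta^2\mid y]$. By (12), the row sums of the Jacobian on $[1/2,1]^K$ are at most $C/(\lambda^2K)$. This is below one when $K$ exceeds an absolute constant. Two fixed points in that cube must then coincide.

**The sharp constant.** By (12), $1-q_k^\star\le k^2\mathbb E\delta^2=O(1/K)$. So the Fisher information of (3) at $q^\star$ is

$$J=2\sum_kk^2\gamma_k=(2/3+o(1))\lambda^2K^3.$$

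Let $\hat w=\mathbb E[w\mid y]$ and $B=\mathrm{Im}(\overline{\hat w}\,e^{\iota\theta})$. Then $|B|\le|\hat w-w|$ and $\mathbb E\,\partial_\theta B=q_1^\star$. Integrating by parts in $\theta$ and applying Cauchy–Schwarz gives $(q_1^\star)^2\le(1-q_1^\star)J$. Thus $1-q_1^\star\ge(1-o(1))/J$.

For the reverse inequality, use extra Gaussian noise to split $y$ into conditionally independent observations with parameters $\varepsilon\gamma$ and $\gamma'=(1-\varepsilon)\gamma$. Compute $\hat\theta$ from the first. From the second, $y'$, form

$$\tilde\theta=\hat\theta+\frac{\sum_kk\sqrt{\gamma_k'}\,\mathrm{Im}(e^{-\iota k\hat\theta}y_k')}{\sum_kk^2\gamma_k'}.$$

Given $\theta$ and $\hat\theta$, its variance is $1/((1-\varepsilon)J)$. Its bias is at most $K\delta^2$ in absolute value, because $|\sin u-u|\le u^2$. By (12),

$$1-q_1^\star\le\frac1{(1-\varepsilon)J}+\frac{C_\varepsilon}{\lambda^4K^4}.$$

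Let $K\to\infty$ and then $\varepsilon\to0$. ∎

### A.8 Proof of Theorem 2

**Part (a).** The map $F$ is Lipschitz and satisfies $F_k((w^lh_l)_l)=w^kF_k(h)$ for $|w|=1$. We may therefore multiply all vectors of channel $k$ by $D^{-k}$ and work with $A_k$.

Write $q_0=1-\lambda^{-2}$. Apply Lemma 5 with $f_k^0=q_0$ and $f^t(h)=h/\lambda$, so that $b_k^t=1/\lambda$ for $t\ge1$. Each $U_k^t$ has mean $\lambda q_0$. Its variance satisfies $v_{t+1}=q_0^2+v_t/\lambda^2$ and hence tends to $q_0$. Also $\mathbb E|U_k^{t+1}-U_k^t|^2=O(\lambda^{-2t})$. The iteration gives

$$\big(A_k-(\lambda+\lambda^{-1})I\big)h_k^t=\lambda(h_k^{t+1}-h_k^t)+\lambda^{-1}(h_k^{t-1}-h_k^t).$$

By interlacing, all eigenvalues of $A_k$ except the largest are at most $2+o_P(1)$, while $\lambda+\lambda^{-1}>2$. Let $\tilde u_k$ be the leading eigenvector with $\|\tilde u_k\|^2=n$ and $\mathbf 1^*\tilde u_k\ge0$. It follows that

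$$n^{-1/2}\big\|h_k^t-\lambda\sqrt{q_0}\,\tilde u_k\big\|\to0 \tag{13}$$

in probability, as $n\to\infty$ and then $t\to\infty$. The joint empirical law of the $\tilde u_k$ therefore converges to that of the independent variables $\sqrt{q_0}+\xi_k/\lambda$.

The computed eigenvectors have the form $u_k=e^{\iota\alpha_k}D^k\tilde u_k$. Given its modulus, the phase of $\sqrt{q_0}+\xi_1/\lambda$ has a von Mises law, whose Fourier coefficients are positive. So for $k\ge2$,

$$n^{-1}(s^k)^*u_k=c_ke^{\iota(\alpha_k-k\alpha_1)}+o_P(1),\qquad c_k>0 .$$

The alignment step thus enforces $\alpha_k=k\alpha_1+o_P(1)$ modulo $2\pi$. The remaining angle $\alpha_1$ is a global rotation and does not affect the correlation.

Now run the linear iteration for a large fixed number of steps, and then switch to $f^t=F$. By (13) and Lipschitz continuity, the subsequent iterates approximate those of (5). The coefficients agree in the limit because $\partial F_k/\partial h_k=\lambda(1-|F_k|^2)$, where the derivative is the Wirtinger derivative.

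For the input $(\lambda q_kw^k+\sqrt{q_k}\,\xi_k)_k$, the function $F_k$ is the posterior mean of $w^k$. Hence, after rotating $w$ to $1$, we have $\mathbb EF_k=\mathbb E|F_k|^2=\Phi_k(q)$. By Lemma 5, the iterate $h^t$ of (5) has limiting law $(\lambda q_k^t+\sqrt{q_k^t}\,\xi_k)_k$. The squared correlation of $x_1^T$ with $z$ therefore tends to $(q_1^T)^2/q_1^T=q_1^T$.

**Part (b).** Part (a) holds along every sequence of couplings, so it holds uniformly over couplings. Letting $T\to\infty$ gives $\liminf\mathrm{Opt}_n\ge q_1^\star$.

For the converse, take independent channels with strengths $\lambda_1,\dots,\lambda_K$. Let $\mathcal F_n$ be $1/n$ times the Kullback–Leibler divergence of the data from pure noise. Let $\psi(\gamma)$ be the divergence of $y$ in (3) from pure noise. We apply Theorem 2.2 of Yang, Wee and Fan (2024), with features $(z_i^k)_k\in\mathbb C^K$ and pairwise products $(\sqrt2\lambda_ka_k\bar b_k)_k$. It states that

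$$\mathcal F_n\to\sup_{\gamma\in[0,\infty)^K}\Big\{\psi(\gamma)-\sum_k\frac{\gamma_k^2}{2\lambda_k^2}\Big\}. \tag{14}$$

Set $\lambda_k=\lambda$ and $\gamma=\lambda^2q$. By the I-MMSE identity, the derivative of the objective in $\gamma_k$ is $\Phi_k(q)-q_k$. It is negative for $q_k>1$, and by (4) it is positive for $0<q_k<1-\lambda^{-2}$. Every maximizer is thus a positive fixed point. By Lemma 6, $q^\star$ is the only maximizer.

The envelope theorem shows that the limit in (14) has derivative $(q_1^\star)^2/2$ in $\lambda_1^2$. Let $P=\mathbb E[zz^*\mid H^{(1)},\dots,H^{(K)}]$. The function $\mathcal F_n$ is convex in $\lambda_1^2$, with derivative $(\mathbb E\|P\|_F^2-n)/(2n^2)$. Therefore $\mathbb E\|P\|_F^2/n^2\to(q_1^\star)^2$. Every estimator then satisfies

$$\mathbb E\,\mathrm{Corr}(\hat x,z)^2\le\frac{\mathbb E\|P\|}n\le\frac{(\mathbb E\|P\|_F^2)^{1/2}}n=q_1^\star+o(1).$$

Together with part (a), this proves both assertions. ∎

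**Remark 1.** Formula (14) also justifies the comparison with independent channels in the introduction. Fix any $\lambda>0$, and let $\mathcal I(q)$ be the mutual information in (3). The objective in (14) equals

$$\frac{\lambda^2}2\Big(K-\sum_k(1-q_k)^2\Big)-\mathcal I(q).$$

Quantizing $\theta$ to the grid of A.7 gives $\mathcal I(\mathbf 1)\le\log M+1=O(\log K)$. So at any maximizer, all but $O(\log K)$ coordinates are at least $1/2$. Linear estimation from the products $y_{2l+1}\bar y_{2l}$ then gives $q_1\ge\Phi_1(q)=1-O(1/K)$.

Taking the left derivative in (14) yields $\liminf\mathbb E\|P\|_F^2/n^2\ge1-O(1/K)$. Since $\|P\|\ge\|P\|_F^2/n$, the leading eigenvector of $P$ has limiting squared correlation at least $1-O(1/K)$.

### A.9 Proof of Theorem 3

Fix one channel, of dimension $d$, and drop its index. Let $S(g)$ be its signal and $\mu$ its noise law. Define $\ell_x$, $L$ and $\varphi$ as in Section 4. Then

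$$\varphi(g,x)=e^{\beta^2(\|Q(g,x)\|_F^2-d)/2},\qquad Q(g,x)=n^{-1/2}\sum_i\rho(x_i^{-1}g_i).$$

For independent Haar $g$ and $x$, the matrix $Q$ has a Gaussian limit $Q_\infty$. Subcriticality makes $c=\mathbb Ee^{\beta^2(\|Q_\infty\|_F^2-d)/2}$ finite.

We first prove the analogue of Lemma 1. Bernstein's inequality and a finite net show that for each $\delta>0$ there is $\eta>0$ with

$$\mathbb P(\|Q\|_F>u)\le Ce^{-(1-\delta)u^2/(2s)}\qquad\text{for }u\le\eta\sqrt n.$$

Hence $\varphi\,\mathbb 1\{\|Q\|_F\le\eta\sqrt n\}$ is uniformly integrable for small $\eta$.

The hypothesis that the channel is uninformative says that $Q(g,x)/\sqrt n\to0$ in $L^2$ when $g$ is the truth and $x$ is a posterior sample. So the $x$ with $\|Q(g,x)\|_F>\eta\sqrt n$ contribute an $o_P(1)$ fraction of $L(\Delta+S(g))$.

By Bayes' rule, the same hypothesis gives $Q(x,x')/\sqrt n\to0$ for two posterior samples, when the data have law $L\mu$. Given $x,x'$ and a fresh Haar $g$, the pair $(Q(g,x),Q(g,x'))$ is a normalized sum of independent bounded vectors. Its cross-covariance is linear in $Q(x,x')/\sqrt n$, so its two components are asymptotically independent. For bounded continuous $f$, a second moment computation under $L\mu$ now gives

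$$\mathbb E_{\Delta\sim\mu}\,\mathbb E_g\Big[L(\Delta)\,\big|\langle f(Q(g,x))\rangle_\Delta-\mathbb Ef(Q_\infty)\big|\Big]\to0 .$$

Truncating $\varphi$ and combining the last three observations, we obtain

$$(1-o_P(1))\,L(\Delta+S(g))=cL(\Delta)+o_P(1).$$

All conclusions of Lemma 1 follow as in A.1. In particular, $L(\Delta+S(g))$ is tight, so $L\mu$ is contiguous to $\mu$.

Fix $m$ and $\varepsilon$, and draw $N$ with $\mu$-density proportional to $\min(L^{-m},M)$. All weak limits of $L$ have the same finite negative moment of order $m+1$. So for large fixed $M$ and large $n$, the normalizer is at least $(1-\varepsilon)c^{m(m+1)/2}$.

Adding an independent spike preserves contiguity to $\mu$. Consequently, each of $m$ successive spikes multiplies $L$ by $c+o_P(1)$. The density calculation in A.3 then gives the conclusion of Lemma 3, with failure probability $o(1)$.

Since $K$ is fixed, we can repeat the construction of A.4, using one matrix $N_k$ per channel and $m$ common Haar decoys. Outside an event of arbitrarily small probability, the data coincide with ideal data that depend only on the $N_k$ and the unordered list of $m+1$ candidates.

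Now let $\rho$ be any representation as in the conclusion. Given the list, the mean of $\rho(g_1g_2^{-1})$ is an average of $m+1$ independent centered orthogonal matrices. Its expected squared Frobenius norm is $\dim(\rho)/(m+1)$. This bounds the correlation of $\rho(g_1g_2^{-1})$ with every bounded function of the ideal data. Apply the bound to the posterior mean function of the actual model, and let $m\to\infty$ and $\varepsilon\to0$ slowly. ∎
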